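# Limits of Canonical Smooth Estimation: Smoothness and Auxiliary Uniform Laws Are Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buescher and Kumar showed that, for bounded losses and totally bounded prediction spaces, one canonical procedure estimates the errors of all hypotheses simultaneously whenever any "smooth" estimator does. This paper compares their method with the classical one of fitting a distribution to uniformly convergent averages. Each method is allowed its best representation of the problem: the hypotheses may be re-encoded in any totally bounded space, and the averages may be U-statistics of any uniformly bounded auxiliary class of fixed order.

Neither method contains the other. If the data are normal with unknown mean and variance, every class of binary hypotheses is simultaneously estimable through the Glivenko–Cantelli theorem. We prove that no re-encoding permits smooth estimation unless the class is totally bounded in $L^1$, and we give a quantitative bound for the first $D$ binary digits. In the other direction, we construct a smoothly estimable binary problem that reduces to no uniform law of large numbers of any fixed order. On this problem, the limiting risk of the canonical estimator is within a logarithmic factor of the best possible for its order.

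# 1 Introduction

Suppose that a healthy sensor produces normally distributed readings, with unknown offset and spread. We have a list of rules for raising an alarm, and we want the false-alarm rate of every rule from one record of readings. The solution is elementary. We fit a normal distribution and compute the rates, and this works however complicated the rules may be.

This is a *simultaneous estimation* problem in the sense of Buescher and Kumar ([1]). Their canonical estimator needs no knowledge of the family of distributions, yet it succeeds whenever a smooth estimator exists. Smoothness was intended to exclude contrived problems. We shall see that it can also exclude the sensor problem, and that no change of representation repairs this. We shall also see that the canonical estimator solves problems beyond the reach of every uniform law of large numbers of fixed order.

## 1.1 Two Routes to Simultaneous Estimation

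The first route starts from Vapnik and Chervonenkis ([2]). One finds a class of functions whose averages converge uniformly and recovers the errors from these averages. The functions need not be the losses of the hypotheses. In the minimum-distance method of Yatracos ([3]), they are built from the distributions.

The second route is that of [1]. One groups the hypotheses by their values on part of the sample, and then tests one member of each group on the remainder.

Two examples in [1] mark the scope of the second route. Example 4.1 there is estimable but not smoothly so, and Example 5.2 is smoothly estimable although the empirical errors do not converge uniformly. Each involves a single distribution, so every error is a known constant. If this constant is used as the output of the hypothesis, the first example becomes smooth. If it is used as the loss, the second obeys a uniform law. The examples therefore leave open whether either gap survives a change of representation.

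## 1.2 Related Work

Estimation beyond empirical means has recently been studied by Hopkins, Kane, Lovett, and Mahajan ([4]), by Devale, Devulapalli, and Hanneke ([5]), and by Holzman, Moran, and Shlimovich ([6]). The failures of uniform convergence exhibited in [5] and [6] concern the given class of functions. Nagarajan and Kolter ([7]) give learning problems in which uniform convergence fails even on the typical outputs of the learner. Negrea, Dziugaite, and Roy ([8]) restore it in related examples by passing to surrogate classes. Our lower bounds range over all re-encodings and all auxiliary classes of the kinds defined below.

The closest predecessor of Section 4 is the separation of $k$-wise from $(k+1)$-wise statistical queries by Feldman and Ghazi ([9]). They bound the number of adaptive queries, and their separating class obeys an ordinary uniform law. We allow infinitely many averages, fixed in advance, subject only to uniform convergence.

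## 1.3 Contributions and Organization of this Paper

We prove that both gaps survive, already for binary hypotheses.

Section 2 defines the two routes. In Section 3, we show that, over a location–scale family with a density, smooth estimation under any totally bounded re-encoding forces the hypothesis class to be totally bounded in $L^1$. For normal data and the first $D$ binary digits, an estimator that sees one bit about each hypothesis at each sample point needs $\Omega(\sqrt{\ln D}/\ln\ln D)$ examples at a fixed accuracy. Without this restriction, a constant number suffices.

In Section 4, we construct for each $r$ a smoothly estimable problem that reduces to a uniform law of order $r+1$ but to none of order $r$. The union of these problems is still smoothly estimable. Section 5 concludes, and the longer proofs are in the Appendix.

# 2 Simultaneous Estimation

Let $S=X\times\{0,1\}$, let $\mathcal P$ be a family of distributions on $S$, and let $\mathcal H$ be a class of measurable functions $h:X\to\{0,1\}$. The *error* of $h$ is $\mathrm{err}(P,h)=P[h(x)\ne y]$. The sample $\vec s=(s_1,\ldots,s_m)$ is drawn from $P^m$. An estimator $f$ *simultaneously estimates* $(\mathcal P,\mathcal H)$ if
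$$\sup_{h\in\mathcal H}|f[\vec s,h]-\mathrm{err}(P,h)|\to0$$
in probability, uniformly over $P\in\mathcal P$. For uncountable classes, success probabilities are inner probabilities and expected suprema are outer expectations.

## 2.1 Smoothness and Re-encoding

**Definition 2.1.** *A* re-encoding *consists of a totally bounded pseudometric space $(Z,d)$ and a Borel measurable map $\hat h:S\to Z$ for each $h\in\mathcal H$. An estimator $f$ is* smooth *for this re-encoding if, for each $\theta>0$, there are $\beta_m>0$ such that*
$$\frac1m\sum_{i=1}^m d(\hat h(s_i),\hat h'(s_i))<\beta_m\ \Longrightarrow\ |f[\vec s,h]-f[\vec s,h']|\le\theta\qquad\text{for all }h,h'\in\mathcal H,$$
*with probability tending to one uniformly over $\mathcal P$. The pair $(\mathcal P,\mathcal H)$ is* smoothable *if some simultaneous estimator is smooth for some re-encoding.*

The choice $\hat h(x,y)=h(x)$ gives smoothness as defined in [1]. A general re-encoding may be designed with full knowledge of $\mathcal P$, and $\hat h(s)$ may report on the behavior of $h$ far from $s$. Total boundedness is Assumption 5.2 of [1]. Without it, $\hat h$ could simply name $h$, and every estimator would be smooth.

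For binary hypotheses in their original encoding, the canonical estimator takes the following form.

**Procedure 2.1** ([1]). *For each pattern that $\mathcal H$ produces on $x_1,\ldots,x_n$, select a representative hypothesis. Estimate the error of $h$ by the empirical error of its representative on the other $m-n$ examples.*

When $\mathcal H$ is countable, we select the first hypothesis with the given pattern. The pair can be *empirically covered* if, for each $\epsilon>0$, the probability that some two hypotheses agree on $x_1,\ldots,x_n$ and differ in error by more than $\epsilon$ tends to zero uniformly over $\mathcal P$. By Theorem 5.1 of [1], this holds if and only if a smooth simultaneous estimator exists. In that case Procedure 2.1 is one, provided that $n\to\infty$ slowly enough.

Our lower bounds use a finite version of this condition.

**Definition 2.2.** *A* $K$-ary code *assigns a measurable map $c_h:S\to\{1,\ldots,K\}$ to each $h\in\mathcal H$. It* $\epsilon$-resolves *$(\mathcal P,\mathcal H)$ with $n$ examples if, for every $P\in\mathcal P$, with probability at least $2/3$,*
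$$c_h(s_i)=c_{h'}(s_i)\text{ for all }i\le n\ \Longrightarrow\ |\mathrm{err}(P,h)-\mathrm{err}(P,h')|\le\epsilon\qquad\text{for all }h,h'\in\mathcal H.$$

**Lemma 2.1.** *If $(\mathcal P,\mathcal H)$ is smoothable, then for each $\epsilon>0$ there are finite $K$ and $n$ and a $K$-ary code that $\epsilon$-resolves it with $n$ examples.*

**Proof:** We follow the necessity argument of [1]. Choose $n$ so that, with probability at least $2/3$, all estimates are within $\epsilon/3$ of the errors and the implication in Definition 2.1 holds with $\theta=\epsilon/3$. Partition $Z$ into finitely many Borel sets of diameter less than $\beta_n$, and let $c_h(s)$ name the set containing $\hat h(s)$. On this event, hypotheses whose codes agree on the sample have estimates within $\epsilon/3$ of each other, and hence errors within $\epsilon$. □

The proof uses only one sample size, so it applies even if the re-encoding changes with $m$.

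## 2.2 Auxiliary Uniform Laws

For measurable $g:S^k\to[0,1]$, let $U_mg$ be the average of $g(s_{i_1},\ldots,s_{i_k})$ over all tuples of distinct indices. Its expectation is $P^kg=\int g\,dP^k$.

**Definition 2.3.** *The pair $(\mathcal P,\mathcal H)$* reduces to a uniform law of order $k$ *if some class $\mathcal G$ of measurable functions $g:S^k\to[0,1]$ has the following properties.*

*(i) $\sup_{P\in\mathcal P}E\sup_{g\in\mathcal G}|U_mg-P^kg|\to0$ as $m\to\infty$.*

*(ii) For each $\epsilon>0$ there is $\gamma>0$ such that, for all $P,P'\in\mathcal P$,*
$$\sup_{g\in\mathcal G}|P^kg-P'^kg|<\gamma\ \Longrightarrow\ \sup_{h\in\mathcal H}|\mathrm{err}(P,h)-\mathrm{err}(P',h)|<\epsilon.$$

Such a pair is simultaneously estimable. We choose a member of $\mathcal P$ whose expectations nearly minimize the uniform distance to the observed averages, and we report its errors. Uniform convergence of the empirical errors is the case in which $k=1$ and $\mathcal G$ consists of the losses. A reduction of order $k$ gives one of every higher order.

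# 3 Problems That Cannot Be Made Smooth

In this section every label is zero. We identify $P$ with its marginal $Q$ on $X=\mathbb R$, so that $\mathrm{err}(Q,h)=Q[h=1]$, and we regard codes as functions of $x$.

## 3.1 Location–Scale Families

Let $\mathcal N$ be the family of all normal distributions $N(\mu,\sigma^2)$ with $\sigma>0$.

**Example 3.1.** Every pair $(\mathcal N,\mathcal H)$ reduces to a uniform law of order one.

This is classical. Let $\mathcal G$ consist of the indicators of half-lines. The set on which one normal density exceeds another is an interval or the complement of an interval. Hence, for $Q,Q'\in\mathcal N$,
$$\sup_h|\mathrm{err}(Q,h)-\mathrm{err}(Q',h)|\le2\sup_{g\in\mathcal G}|Qg-Q'g|.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality ([10]), $\sup_g|U_mg-Qg|$ exceeds $\gamma$ with probability at most $2e^{-2m\gamma^2}$. Thus $O(\epsilon^{-2}\ln(2/\delta))$ examples give accuracy $\epsilon$ with confidence $1-\delta$, whatever $\mathcal H$ may be. □

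The *location–scale family* of a random variable $\xi$ consists of the laws of $\mu+\sigma\xi$, for $\mu\in\mathbb R$ and $\sigma>0$. Write $Q_0=N(0,1)$.

**Theorem 3.1.** *Let $\mathcal Q$ be the location–scale family of a random variable with a density. If $(\mathcal Q,\mathcal H)$ is smoothable, then $\mathcal H$ is totally bounded in $L^1(Q_0)$.*

**Proof:** See the Appendix.

The binary digits $b_i(x)=\lfloor2^ix\rfloor\bmod2$ are the hypotheses of Example 5.2 in [1], where they are smoothly estimable under the uniform distribution. Any two of them disagree on half of $[0,1]$, so they are not totally bounded in $L^1(Q_0)$.

**Corollary 3.1.** *The pair $(\mathcal N,\{b_1,b_2,\ldots\})$ reduces to a uniform law of order one, but it is not smoothable.*

## 3.2 Finitely Many Hypotheses

The proof of Theorem 3.1 uses compactness and gives no bound for finite classes. The next theorem supplies one. Let $\mathcal N_D$ consist of the normal distributions with $2^{-D}\le\sigma\le1$, and let $\mathcal H_D=\{b_1,\ldots,b_D\}$.

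**Theorem 3.2.** *Let $D\ge6$. If a $K$-ary code $\frac13$-resolves $(\mathcal N_D,\mathcal H_D)$ with $n$ examples, then*
$$\ln\lfloor D/6\rfloor\le325\,Kn^2\ln^2(16Kn).$$

**Proof:** See the Appendix.

Consider an estimator that uses the sample in any way, but depends on $h$ only through the values of a binary code at the sample points. If it has simultaneous accuracy $1/6$ with probability $2/3$, its code $\frac13$-resolves the pair. It therefore needs $\Omega(\sqrt{\ln D}/\ln\ln D)$ examples.

By Hoeffding's inequality, the empirical estimator attains this accuracy with $\lceil18\ln(6D)\rceil$ examples. Thus the best binary code can save at most about a square root over this bound, whereas Example 3.1 removes the dependence on $D$ entirely.

# 4 Problems That Reduce to No Uniform Law

## 4.1 The Construction

We hide one good hypothesis among infinitely many independent coordinates, in the manner of [11]. A pointer to its location is divided into $r$ additive shares. This is the device by which an index is concealed in private information retrieval ([12]).

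Let $V=\{0,1\}^{\mathbb N\times\{0,1\}}$, with addition modulo two, and let $V_N$ consist of the vectors supported on $\{1,\ldots,N\}\times\{0,1\}$. Let $e_j$ have ones exactly at $(j,0)$ and $(j,1)$. Let $\nu$ be the law of independent fair bits on $V$, and let $\nu_{j,b}$ be $\nu$ conditioned on $v_{j,b}=0$. Throughout this section,
$$X=\{0,1,2,\ldots\}\times V,\qquad \mathcal H=\{h_{j,b}:j\in\mathbb N,\ b\in\{0,1\}\},\qquad h_{j,b}(t,v)=v_{j,b}.$$

**Procedure 4.1.** *Given finitely supported* shares *$a=(a_1,\ldots,a_r)\in V^r$ and a distribution $\nu'$ on $V$, draw an example from $P(a,\nu')$ as follows.*

1. *Draw a* tag *$t$ uniformly from $\{0,\ldots,r\}$.*
2. *If $t\ge1$, set $x=(t,a_t)$ and let $y$ be a fair bit.*
3. *If $t=0$, draw $v$ from $\nu'$ and set $x=(0,v)$ and $y=0$.*

For $r\ge1$, the family $\mathcal P_r$ consists of all the *null* distributions $P(a,\nu)$, together with the *planted* distributions $P(a,\nu_{j,b})$ for which $a_1+\cdots+a_r=e_j$. Let $\mathcal P_\infty=\bigcup_{r\ge1}\mathcal P_r$. These families are countable.

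Under a null distribution every error is $1/2$. Under a planted distribution, $h_{j,b}$ has error $1/2-\Delta_r$, where
$$\Delta_r=\frac1{2r+2},$$
and every other error is $1/2$.

**Lemma 4.1.** *For $P\in\mathcal P_r$, the probability that some two hypotheses with different errors agree on $n$ sample points is at most $(r+1)e^{-n\Delta_r}$.*

**Proof:** Only a planted distribution $P(a,\nu_{j,b})$ needs attention. The values of $h_{j,b}$ on the $r$ shares sum to one modulo two, whereas those of $h_{i,b'}$ sum to zero if $i\ne j$. A sample containing all the shares thus separates $h_{j,b}$ from every such hypothesis. An example with tag zero and $v_{j,1-b}=1$ separates it from $h_{j,1-b}$. Each of these $r+1$ kinds of example has probability at least $\Delta_r$, and the union bound finishes the proof. □

## 4.2 A Strict Hierarchy

**Theorem 4.1.** *The following hold for the families just constructed.*

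*(i) $(\mathcal P_\infty,\mathcal H)$ is smoothly simultaneously estimable in its original encoding.*

*(ii) $(\mathcal P_r,\mathcal H)$ reduces to a uniform law of order $r+1$.*

*(iii) Let $m\ge r$, let $\mathcal G$ be any class of measurable functions $g:S^r\to[0,1]$, and put*
$$\gamma=\sup_{P\in\mathcal P_r}E\sup_{g\in\mathcal G}|U_mg-P^rg|.$$
*For every $\eta>0$ there are planted $P,P'\in\mathcal P_r$, with different optimal hypotheses, such that*
$$\sup_{g\in\mathcal G}|P^rg-P'^rg|\le2^{r+1}\gamma+\eta.$$

*Consequently, $(\mathcal P_r,\mathcal H)$ reduces to no uniform law of order $r$, and $(\mathcal P_\infty,\mathcal H)$ reduces to no uniform law of any order.*

**Proof:** See the Appendix.

In (iii), every hypothesis exceeds the optimal error by $\Delta_r$ under $P$ or under $P'$. The obstruction therefore remains if we ask the expectations only to determine a nearly optimal hypothesis.

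## 4.3 The Order of the Canonical Estimator

**Definition 4.1.** *An estimator has* order $k$ *if, for each $h$, the estimate $f[\vec s,h]$ is a finite sum of measurable real-valued functions, each depending on at most $k$ of the examples.*

The summands may be unbounded and may depend on $m$ and $\mathcal P$. Any empirical surrogate loss has order one. Procedure 2.1 has order $n+1$, since each of its summands uses the first $n$ examples and one more.

**Theorem 4.2.** *For the pair $(\mathcal P_\infty,\mathcal H)$, define*
$$R_m(f)=\sup_{P\in\mathcal P_\infty}E\sup_{h\in\mathcal H}|f[\vec s,h]-\mathrm{err}(P,h)|.$$
*Every estimator of order $n+1$ has $R_m(f)\ge1/(4n+12)$ for every $m$. For $m>n\ge2$, Procedure 2.1 has*
$$R_m(f)\le\frac{\ln n}{n}+\sqrt{\frac n{m-n}}.$$

**Proof:** See the Appendix.

# 5 Concluding Remarks

Corollary 3.1 and Theorem 4.1 show that smoothability and reducibility to a uniform law are incomparable. An unknown location and scale on the real line are enough to defeat every smooth estimator of the errors of the binary digits. On the other hand, the growing first block of the canonical estimator accomplishes something that no estimator of fixed order can.

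Two quantitative gaps remain. For binary codes on $(\mathcal N_D,\mathcal H_D)$, we have located the sample size only between $\sqrt{\ln D}/\ln\ln D$ and $\ln D$, up to constants. The limiting bounds in Theorem 4.2 differ by a factor of order $\ln n$.

# Appendix

**Proof of Theorem 3.1.** Suppose that $\mathcal H$ is not totally bounded. We find $\eta>0$ such that no finite code $\frac\eta2$-resolves $(\mathcal Q,\mathcal H)$ with any number of examples. By Lemma 2.1, this suffices. The argument finds a set on which almost every finite sample can be matched, in the spirit of Talagrand's analysis of Glivenko–Cantelli classes ([13]).

Choose $h_1,h_2,\ldots\in\mathcal H$ whose pairwise $L^1(Q_0)$ distances are bounded away from zero. After passing to a subsequence, $h_i$ converges weak-$*$ in $L^\infty(\mathbb R)$ to a function $u$ with values in $[0,1]$. If $u$ were $0/1$-valued almost everywhere, then
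$$\int|h_i-u|\,dQ_0=\int\bigl(h_i(1-2u)+u\bigr)\,dQ_0\to0,$$
which is impossible. Hence $A=\{\eta\le u\le1-\eta\}$ has positive measure for some $\eta\in(0,1/2]$.

Now fix $n$ and a $K$-ary code, and write $c_i$ for the code of $h_i$. Along a further subsequence, $1[c_i=z]$ converges weak-$*$ to some $\pi_z\ge0$ for every symbol $z$. Therefore
$$\sum_zQ_0[c_i=z,\ \pi_z=0]\to\sum_z\int_{\{\pi_z=0\}}\pi_z\,dQ_0=0.$$
It follows that, for some index $i$, symbol $z$, and bit $b$, the set
$$E=A\cap\{c_i=z,\ \pi_z>0,\ h_i=b\}$$
has positive measure.

Let $\mu$ be a Lebesgue density point of $E$. Then $\Pr[\mu+\sigma\xi\notin E]\to0$ as $\sigma\to0$. This is immediate if the density of $\xi$ is bounded and compactly supported, and it follows in general by approximation in $L^1$. We may thus choose $Q\in\mathcal Q$ with $Q(E)\ge1-\eta/4$ and $Q(E)^n>1/2$.

The error of $h_i$ under $Q$ is within $\eta/4$ of $b$. The errors of $h_\ell$ converge to $\int u\,dQ$, which is at least $\eta Q(E)\ge7\eta/8$ away from both $0$ and $1$. So there is $\ell_0$ such that
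$$|\mathrm{err}(Q,h_i)-\mathrm{err}(Q,h_\ell)|>\eta/2\qquad\text{for all }\ell\ge\ell_0.\tag{1}$$

Let $B$ be the set of $(x_1,\ldots,x_n)\in E^n$ for which no $\ell\ge\ell_0$ has $c_\ell(x_1)=\cdots=c_\ell(x_n)=z$. The functions $\prod_k1[c_\ell(x_k)=z]$ converge weak-$*$ to $\prod_k\pi_z(x_k)$. Indeed, they are uniformly bounded, and convergence holds against product test functions, whose span is dense in $L^1$. They vanish on $B$ for $\ell\ge\ell_0$, while their limit is positive on $B$. Hence $Q^n(B)=0$.

With probability greater than $1/2$, then, $c_i$ agrees on the sample with some $c_\ell$, $\ell\ge\ell_0$. By (1), the code does not $\frac\eta2$-resolve the pair. □

The proof of Theorem 3.2 rests on the next lemma. Its partitioning step is in the spirit of the container method ([14], [15]), which Blais and Seth ([16]) apply to labelings of samples. The use of a bounded potential is familiar from regularity lemmas ([17]). Here the distribution changes as the argument proceeds, so we use a potential that is linear in the distribution.

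**Lemma A.1.** *Let $\mathcal Q_0,\ldots,\mathcal Q_J$ be nonempty families of distributions on $X$, and let $c_1,\ldots,c_J:X\to\{1,\ldots,K\}$ be measurable. Suppose that, for all $0\le s<t\le J$ and $Q\in\mathcal Q_s$, there is a random $Q'\in\mathcal Q_t$ with mean $Q$ such that, for each $j$ with $s<j\le t$,*
$$\Pr[c_j(\vec x)\ne c_\ell(\vec x)\text{ for all }\ell>t]\ge1/2.\tag{2}$$
*Here the probability is over $Q'$ and $\vec x\sim Q'^n$, and $c_j(\vec x)=(c_j(x_1),\ldots,c_j(x_n))$. Then $\ln J\le325Kn^2\ln^2(16Kn)$.*

**Proof:** Set
$$\alpha=\frac1{8Kn},\qquad\Lambda=\ln\frac2\alpha=\ln(16Kn),\qquad M=324n^2\Lambda.$$
For a nonempty set $F$ of indices, let $p_F(z|x)$ be the fraction of $\ell\in F$ with $c_\ell(x)=z$. With $\psi(p)=\ln(1+p/\alpha)$, define
$$\Psi(F,Q)=\int\sum_z\psi(p_F(z|x))\,Q(dx),\qquad \Phi(F,Q)=M\Psi(F,Q)-\ln|F|.$$
By concavity, $0\le\Psi\le K\ln(1+8n)\le K\Lambda$.

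Call $(s,F,Q)$ *admissible* if $Q\in\mathcal Q_s$ and $\emptyset\ne F\subseteq\{s+1,\ldots,J\}$. Let $\Phi^*$ be the infimum of $\Phi$ over admissible triples, so that
$$-\ln J\le\Phi^*\le MK\Lambda-\ln J.$$
Fix an admissible triple with $\Phi(F,Q)\le\Phi^*+1$. If $|F|=1$, then $\Phi(F,Q)\ge0$. In that case $\ln J\le MK\Lambda+1$, which proves the lemma. We assume that $|F|\ge2$ and derive a contradiction in three steps.

*Step 1: A typical early index is missed by all later ones.* Let $F_-$ consist of the smallest $\lceil|F|/2\rceil$ members of $F$, let $F_+=F\setminus F_-$, and let $t=\max F_-$. Draw $Q'\in\mathcal Q_t$ as in the hypothesis and, independently, draw $j$ uniformly from $F_-$. Let $\theta=\theta(j,Q')$ be the $Q'^n$-probability that both of the following hold:

(a) $p_F(c_j(x_i)|x_i)\ge\alpha$ for every $i\le n$;

(b) no $\ell\in F_+$ has $c_\ell(\vec x)=c_j(\vec x)$.

Since $p_{F_-}\le2p_F$, for any fixed $x$ the probability over $j$ that $p_F(c_j(x)|x)<\alpha$ is at most $2K\alpha=1/(4n)$. Together with (2), this gives
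$$E\theta\ge1/4.\tag{3}$$

*Step 2: Partitioning the later indices.* Fix $j$ and $Q'$. For nonempty $A\subseteq F_+$, put
$$B(A)=\{x:\ p_F(c_j(x)|x)\ge\alpha,\ \ p_A(c_j(x)|x)<\alpha/2\}.$$
We claim that every nonempty $R\subseteq F_+$ contains a set $A$ with
$$|A|\ge(\alpha/2)^{n-1}|R|\qquad\text{and}\qquad Q'(B(A))\ge\theta/n.\tag{4}$$

To see this, let $R_i$ consist of the members of $R$ whose codes agree with $c_j$ on $x_1,\ldots,x_i$, with $R_0=R$. If (a) and (b) hold, then $R_n$ is empty, so there is a first $i$ with $|R_i|<(\alpha/2)|R_{i-1}|$. For this $i$,
$$|R_{i-1}|\ge(\alpha/2)^{n-1}|R|\qquad\text{and}\qquad x_i\in B(R_{i-1}).$$
Some fixed $i$ must therefore satisfy these two conditions with probability at least $\theta/n$. As $x_i$ is independent of $R_{i-1}$, some value of $R_{i-1}$ satisfies (4).

Apply (4) repeatedly to the unassigned part of $F_+$, obtaining a partition $\mathcal A$ of $F_+$. Let $u_A$ be the fraction of $F_+$ that is unassigned just before $A$ is removed. Then
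$$\sum_{A\in\mathcal A}\frac{|A|}{|F_+|}\ln\frac{|F_+|}{|A|}\le(n-1)\Lambda+\sum_{A\in\mathcal A}\frac{|A|}{|F_+|}\ln\frac1{u_A}\le(n-1)\Lambda+1,\tag{5}$$
because the last sum is a lower Riemann sum for $\int_0^1\ln(1/u)\,du=1$.

*Step 3: The potential drops.* For $p,q\in[0,1]$ and $\rho=(\alpha+q)/(\alpha+p)$,
$$\psi(p)+\psi'(p)(q-p)-\psi(q)=\rho-1-\ln\rho\ge0.\tag{6}$$
If $p\ge\alpha$ and $q<\alpha/2$, then $\rho<3/4$, and (6) is at least $\ln(4/3)-1/4>1/27$.

Write $w_A=|A|/|F|$ and $w_\pm=|F_\pm|/|F|$, so that $1/3\le w_+\le1/2$. Apply (6) with $p=p_F(z|x)$ and $q=p_A(z|x)$, and average over $A\in\mathcal A\cup\{F_-\}$ with weights $w_A$. The linear terms cancel. Summing over $z$, integrating, and using (4), we obtain
$$\Psi(F,Q')\ge w_-\Psi(F_-,Q')+\sum_{A\in\mathcal A}w_A\Psi(A,Q')+\frac{\theta}{81n}.$$
Each $(t,A,Q')$ with $A\in\mathcal A$ is admissible, so $M\Psi(A,Q')\ge\Phi^*+\ln|A|$. By (5),
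$$M\Psi(F,Q')\ge w_-M\Psi(F_-,Q')+w_+\bigl(\Phi^*+\ln|F_+|-(n-1)\Lambda-1\bigr)+\frac{M\theta}{81n}.$$

Now take expectations over $j$ and $Q'$. Since $\Psi$ is linear in the distribution, this replaces $Q'$ by $Q$. The triple $(s,F_-,Q)$ is admissible, so $M\Psi(F_-,Q)\ge\Phi^*+\ln|F_-|$. Also, $w_-\ln|F_-|+w_+\ln|F_+|\ge\ln|F|-\ln2$. With (3), these facts give
$$\Phi(F,Q)\ge\Phi^*-\ln2-\frac{(n-1)\Lambda+1}2+n\Lambda>\Phi^*+1,$$
where the last inequality uses $\Lambda\ge\ln16$. This contradicts the choice of the triple. □

**Proof of Theorem 3.2.** Let $J=\lfloor D/6\rfloor$ and $\sigma_t=2^{-6t}$. For $0\le t\le J$, let $\mathcal Q_t=\{N(\mu,\sigma_t^2):\mu\in\mathbb R\}$, which is contained in $\mathcal N_D$. Let $h_j=b_{6j-5}$, and let $c_j$ be its code. The function $h_j$ alternates between $0$ and $1$ on intervals of length
$$w_j=32\sigma_j=\sigma_{j-1}/2.$$
Given $s<t$ and $Q=N(\mu,\sigma_s^2)$, draw $\mu'$ from $N(\mu,\sigma_s^2-\sigma_t^2)$ and set $Q'=N(\mu',\sigma_t^2)$. The mean of $Q'$ is $Q$. It remains to verify (2).

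First let $\ell>t$. Translation by $w_\ell$ turns $h_\ell$ into $1-h_\ell$, and it moves $Q'$ by at most $w_\ell/(\sigma_t\sqrt{2\pi})$ in total variation. Since $w_\ell\le\sigma_t/2$,
$$|\mathrm{err}(Q',h_\ell)-1/2|\le\frac1{4\sqrt{2\pi}}<0.1.\tag{7}$$

Next let $s<j\le t$. The variance of $\mu'$ is at least $w_j^2$, so its density $p$ is at most $0.4/w_j$. As $p$ is unimodal, for every $u$,
$$\sum_{k\in\mathbb Z}p(u+kw_j)\le\frac1{w_j}+\max p\le\frac{1.4}{w_j}.$$
Hence $\mu'$ lies within $2\sigma_t$ of $w_j\mathbb Z$ with probability at most $5.6\,\sigma_t/w_j\le0.175$. Otherwise $h_j$ is constant within two standard deviations of $\mu'$, and its error is within $0.05$ of $0$ or $1$. By (7), its error then differs by more than $1/3$ from that of every $h_\ell$ with $\ell>t$.

Since the code $\frac13$-resolves the pair, the probability in (2) is at least $0.825\cdot\frac23>\frac12$. Lemma A.1 now applies. □

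**Proof of Theorem 4.1.**

**(i)** Fix $\epsilon>0$. Errors under $P\in\mathcal P_r$ can differ by more than $\epsilon$ only if $\Delta_r>\epsilon$. For such $r$, the bound of Lemma 4.1 is at most $e^{-n\epsilon}/(2\epsilon)$. Thus the pair can be empirically covered, and Theorem 5.1 of [1] applies.

**(ii)** Let $g_{j,b}$ be the indicator that $r+1$ examples meet three conditions: their tags are $1,\ldots,r,0$ in this order, the first $r$ vectors sum to $e_j$, and the last vector has $v_{j,b}=1$. Under each $P\in\mathcal P_r$, all but at most two of these functions vanish almost surely. Each $U_mg_{j,b}$ has variance at most $(r+1)/m$, so condition (i) of Definition 2.3 holds.

Each expectation is either $0$ or $\kappa=\frac12(r+1)^{-(r+1)}$. Moreover, $h_{j,b}$ has error below $1/2$ exactly when $g_{j,b}$ has expectation $0$ and $g_{j,1-b}$ has expectation $\kappa$. Condition (ii) therefore holds with $\gamma=\kappa$.

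**(iii)** Since $\mathcal P_r$ is countable, some countable subclass of $\mathcal G$ gives the same value of $\sup_g|P^rg-P'^rg|$ for every pair $P,P'\in\mathcal P_r$. Passing to this subclass does not increase $\gamma$, so we assume that $\mathcal G$ is countable. For arbitrary shares $a$, whether or not they sum to $e_j$, define
$$d_g(a,j)=P(a,\nu_{j,0})^rg-P(a,\nu_{j,1})^rg.$$

We first bound $d_g$ when $j$ is independent of the shares. Fix $a$, and let
$$W=\sup_g|U_mg-P(a,\nu)^rg|.$$
Then $0\le W\le1$, and the expectation of $W$ under $P(a,\nu)^m$ is at most $\gamma$. Since $U_mg$ is unbiased under every distribution,
$$\sup_g|P(a,\nu_{j,b})^rg-P(a,\nu)^rg|\le\int W\,dP(a,\nu_{j,b})^m.$$
Let $m_0$ be the number of examples with tag zero. The mixture $\frac1N\sum_{j\le N}P(a,\nu_{j,b})^m$ has density
$$\frac1N\sum_{j\le N}2^{m_0}\,1[v_{j,b}=0\text{ in every example with tag zero}]$$
with respect to $P(a,\nu)^m$. Given the tags, this is an average of $N$ independent variables with mean one and variance at most $2^m$. Its $L^1$ distance from one is therefore at most $\sqrt{2^m/N}$. Adding the bounds for $b=0$ and $b=1$, we find that, for every $a$,
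$$\frac1N\sum_{j\le N}\sup_g|d_g(a,j)|\le2\bigl(\gamma+\sqrt{2^m/N}\bigr).\tag{8}$$

We now transfer (8) to shares that point to $j$. Expand $d_g$ by conditioning on the $r$ tags. If no tag is zero, the two conditional expectations cancel. If some tag is zero, then one of the tags $1,\ldots,r$ is absent. Thus $d_g(\cdot,j)$ is a sum of functions, each of which ignores at least one share. Given a second list of shares $a'$ and a set $T\subseteq\{1,\ldots,r\}$, let $a^T$ be $a$ with $a_t$ replaced by $a'_t$ for $t\in T$. It follows that
$$\sum_T(-1)^{|T|}d_g(a^T,j)=0.\tag{9}$$

Draw $j$ uniformly from $\{1,\ldots,N\}$, and then draw $a$ uniformly from the members of $V_N^r$ that sum to $e_j$. Independently draw $a'$ uniformly from $V_N^r$. Any $r-1$ of the shares in $a$ are jointly uniform and independent of $j$. Hence $a^T$ is independent of $j$ whenever $T\ne\emptyset$. By (8) and (9),
$$E\sup_g|d_g(a,j)|\le\sum_{T\ne\emptyset}E\sup_g|d_g(a^T,j)|\le2^{r+1}\bigl(\gamma+\sqrt{2^m/N}\bigr).$$
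For large $N$, some outcome $(a,j)$ has $\sup_g|d_g(a,j)|\le2^{r+1}\gamma+\eta$. Take $P=P(a,\nu_{j,0})$ and $P'=P(a,\nu_{j,1})$.

Finally, the error of $h_{j,0}$ differs by $\Delta_r$ between these distributions. If $\mathcal G$ satisfies condition (i) of Definition 2.3, then $\gamma\to0$ as $m\to\infty$, so condition (ii) fails. A reduction of order $r$ for $\mathcal P_\infty$ would restrict to one for $\mathcal P_r$, and so none exists. □

**Proof of Theorem 4.2.** For the lower bound, let $r=n+2$. Draw $j$ and $a$ as in the preceding proof, and draw the sample from $P=P(a,\nu_{j,0})$. Let $\omega$ record the tags, the labels, and the vectors with tag zero. Given $j$, the shares are independent of $\omega$.

Each summand of $f[\vec s,h]$ involves at most $r-1$ shares. These take finitely many values, and their joint law does not depend on $j$. Averaging $f[\vec s,h]$ over $a$, with $\omega$ and $j$ fixed, therefore gives a function $\bar f[\omega,h]$ that does not depend on $j$. The errors depend only on $j$, so Jensen's inequality yields
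$$R_m(f)\ge E\sup_h|\bar f[\omega,h]-\mathrm{err}(P,h)|.$$

Given $\omega$, the index $j$ is uniform on the set $I$ of those $i\le N$ for which $v_{i,0}=0$ in every example with tag zero. Distinct indices give error vectors at uniform distance $\Delta_r$. If $|I|\ge2$, the triangle inequality shows that their average distance from $\bar f[\omega,\cdot]$ is at least $\Delta_r/2$. Moreover,
$$\Pr[|I|\ge2]\ge1-(1-2^{-m})^{N-1}.$$
Letting $N\to\infty$ gives $R_m(f)\ge\Delta_r/2=1/(4n+12)$.

For the upper bound, let $P\in\mathcal P_r$ with $r$ arbitrary. By Lemma 4.1, the largest difference in error between a hypothesis and its representative has expectation at most
$$\min\{\Delta_r,\tfrac12e^{-n\Delta_r}\}\le\frac{\ln n}n.$$
There are at most $2^n$ representatives, and they are independent of the last $m-n$ examples. By the maximal form of Hoeffding's inequality, the largest deviation of their empirical errors has expectation at most
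$$\sqrt{\frac{\ln(2^{n+1})}{2(m-n)}}\le\sqrt{\frac n{m-n}}.$$
Adding the two bounds completes the proof. □

# References

[1] K. L. Buescher and P. R. Kumar, "Learning by canonical smooth estimation, Part I: Simultaneous estimation," *IEEE Transactions on Automatic Control*, vol. 41, 1996.

[2] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, 1971.

[3] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *The Annals of Statistics*, vol. 13, 1985.

[4] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" arXiv:2302.06285.

[5] T. Devale, P. Devulapalli, and S. Hanneke, "Uniform convergence beyond Glivenko-Cantelli," arXiv:2510.21506.

[6] R. Holzman, S. Moran, and A. Shlimovich, "Uniform laws of large numbers in product spaces," arXiv:2603.24493.

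[7] V. Nagarajan and J. Z. Kolter, "Uniform convergence may be unable to explain generalization in deep learning," in *Advances in Neural Information Processing Systems*, 2019.

[8] J. Negrea, G. K. Dziugaite, and D. M. Roy, "In defense of uniform convergence: Generalization via derandomization with an application to interpolating predictors," arXiv:1912.04265.

[9] V. Feldman and B. Ghazi, "On the power of learning from $k$-wise queries," arXiv:1703.00066.

[10] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *The Annals of Probability*, vol. 18, 1990.

[11] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Transactions on Information Theory*, vol. 40, 1994.

[12] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *Journal of the ACM*, vol. 45, 1998.

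[13] M. Talagrand, "The Glivenko-Cantelli problem," *The Annals of Probability*, vol. 15, 1987.

[14] J. Balogh, R. Morris, and W. Samotij, "Independent sets in hypergraphs," *Journal of the American Mathematical Society*, vol. 28, 2015.

[15] D. Saxton and A. Thomason, "Hypergraph containers," *Inventiones Mathematicae*, vol. 201, 2015.

[16] E. Blais and C. Seth, "New graph and hypergraph container lemmas with applications in property testing," arXiv:2403.18777.

[17] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.
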